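# The Complexity of Non-Ground Probabilistic Logic Programming under Inheritance with Overriding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of function-free probabilistic logic programs with variables under $z$- and lexicographic entailment, for ground queries and with the program as part of the input. For ground programs, Lukasiewicz showed that tight bounds under these semantics have the same complexity as tight bounds under logical entailment. We show that this fails for monadic programs, unless $\mathrm{EXP}=\mathrm{EXP}^{\mathrm{NP}}$. For such programs, logical and $z$-entailment are EXP-complete, while lexicographic entailment is $\mathrm{EXP}^{\mathrm{NP}}$-complete. Moreover, polynomial-time constructible monadic programs produce as their tight lexicographic answers exactly the rational interval functions in $\mathrm{FEXP}^{\mathrm{NP}}$. We also give matching upper and lower bounds for unbounded arity, and we sharpen the propositional lower bound for lexicographic entailment to logarithmically many atoms. All lower bounds hold for 1-conjunctive programs with the probabilities $0$, $1/2$, and $1$.

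## 1 INTRODUCTION

Probabilistic logic programs with conditional constraints [12] attach intervals of conditional probabilities to rules. Under logical entailment, such knowledge about a class is in general not passed on to its subclasses. Lukasiewicz [11] therefore equipped these programs with *inheritance with overriding*, through probabilistic versions of Pearl's system $Z$ [20] and of Lehmann's lexicographic entailment [10].

The complexity theorem of [11, Section 7] says that consistency is NP-complete and that computing tight $z$- and $lex$-consequences is $\mathrm{F}\Delta_2^P$-complete. These are also the complexities of the corresponding problems under logical entailment, so overriding appears to come for free. However, the language of [11] has variables, whereas the theorem covers only ground programs.

Later analyses of these and related semantics [13, 14, 15] are also propositional, as is the analysis of their classical counterparts by Eiter and Lukasiewicz [6]. Exponential-time classes do occur for probabilistic description logics [16]. There, the conditional constraints are listed explicitly, and the exponential cost is already present in the underlying description logic. Cozman and Mauá [3] study non-ground programs with independent probabilistic facts, which is a different semantics, and place bounded-arity inference in the counting hierarchy. To our knowledge, the complexity of the full language of [11] under $z$- and $lex$-entailment has not been determined.

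In this paper, we determine it. For unbounded arity, the results follow the exponential jump that succinctness usually causes [8]. The main point is what happens at arity one. There, a possible world has only polynomially many atoms, and yet $lex$-entailment is as hard as in the whole language.

Our results can be summarized in four points:

- For every fixed arity bound of at least one, consistency, logical entailment, and $z$-entailment are EXP-complete, and $lex$-entailment is $\mathrm{EXP}^{\mathrm{NP}}$-complete. Without an arity bound, the four problems are complete for NEXP, coNEXP, $\mathrm{P}^{\mathrm{NEXP}}$, and $\mathrm{EXP}^{\mathrm{NP}}$, respectively. We also classify the computation of tight bounds (Theorem 7.1).

- We characterize the tight answers themselves. Polynomial-time constructible monadic programs yield exactly the interval functions in $\mathrm{FEXP}^{\mathrm{NP}}$ under $lex$-entailment, and exactly those in FEXP under logical and $z$-entailment (Theorem 5.1).

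- In the propositional case, tight $lex$-consequence remains $\mathrm{F}\Delta_2^P$-complete with logarithmically many atoms, where tight logical and $z$-consequence take polynomial time. This number of atoms is optimal in order of magnitude, unless NP has subexponential algorithms (Theorem 7.2).

- All lower bounds need only atomic heads, conjunctions of atoms as bodies, two constants, and the probabilities $0$, $1/2$, and $1$.

The proofs are collected in the appendix.

## 2 PRELIMINARIES

### 2.1 PROBABILISTIC LOGIC PROGRAMS

We use the language of [11]. A vocabulary has finitely many predicate and constant symbols, and no function symbols. A *world* is a set of ground atoms, and an *interpretation* $Pr$ is a probability function on the worlds.

A *conditional constraint* $(\psi|\phi)[l,u]$ consists of Boolean combinations of atoms $\psi$ (the *head*) and $\phi$ (the *body*), and of rationals $0\le l\le u\le 1$, written in binary. If it is ground, then $Pr$ *satisfies* it iff

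$$l\cdot Pr(\phi)\ \le\ Pr(\psi\wedge\phi)\ \le\ u\cdot Pr(\phi). \tag{1}$$

A *program* $P$ is a finite set of conditional constraints. Its models are those of the set $ground(P)$ of its ground instances. We abbreviate

$$\psi\leftarrow\phi:=(\psi|\phi)[1,1],\qquad \neg\psi\leftarrow\phi:=(\psi|\phi)[0,0],\qquad \langle\psi\,|\,\phi\rangle:=(\psi|\phi)[\tfrac12,\tfrac12].$$

A conjunction to the left of $\leftarrow$ stands for one rule per conjunct.

A program is *1-conjunctive* iff all heads are atoms and all bodies are $\top$ or conjunctions of atoms. We call it *simple* iff, in addition, every constraint has one of the three forms above and the only constants are $0$ and $1$. A program is *monadic* iff all predicates have arity at most one.

### 2.2 INHERITANCE WITH OVERRIDING

The members of $ground(P)$ with interval $[0,0]$ or $[1,1]$ are *strict* and form the set $S$. The other members are *defaults* and form the set $D$.

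An interpretation *verifies* a default iff it satisfies the default and gives its body probability 1. A set $H\subseteq D$ *tolerates* $d$ iff some model of $S\cup H$ verifies $d$. A ranking $\kappa\colon D\to\mathbb N$ is *admissible* iff every $d$ is tolerated by $\{d'\mid\kappa(d')\ge\kappa(d)\}$. This restates the definition in [11]. The program is *consistent* iff it has an admissible ranking.

Let $D_{\ge0}=D$. Let $D_i$ consist of the members of $D_{\ge i}$ that $D_{\ge i}$ tolerates, and let $D_{\ge i+1}=D_{\ge i}\setminus D_i$. For $d\in D_i$, put $z(d)=i$. The sets $D_i$ form the *$z$-partition*. We need the following standard facts.

**Lemma 2.1** *A program is consistent iff the sets $D_i$ exhaust $D$. In this case:*

*(a) $z$ is admissible, and $z\le\kappa$ for every admissible $\kappa$.*

*(b) If every model of $S$ that verifies $d$ violates $d'$, then $z(d)>z(d')$.*

*(c) $z(d)$ is the least $i$ such that some model of $S\cup D_{\ge i}$ gives the body of $d$ probability 1.*

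Let $P$ be consistent, let $\alpha$ and $\beta$ be ground, and consider the models of $S$ with $Pr(\alpha)=1$.

- The *$z$-minimal* ones are those that satisfy $D_{\ge i}$, for the least $i$ for which there are any.
- The *$lex$-minimal* ones are those that lexicographically maximize the numbers of satisfied members of the sets $D_i$, starting with the largest $i$.

For $s\in\{z,lex\}$, the *tight $s$-interval* of $(\beta|\alpha)$ runs from the infimum to the supremum of $Pr(\beta)$ over the $s$-minimal models. We use $s=0$ for logical entailment. The tight $0$-interval is defined in the same way from $Pr(\beta|\alpha)$ over all models of $P$ with $Pr(\alpha)>0$, and it does not require consistency. If there are no such models, the tight interval is empty. Finally, $(\beta|\alpha)[l,u]$ is an *$s$-consequence* of $P$ iff $[l,u]$ contains the tight $s$-interval.

### 2.3 COMPLEXITY CLASSES

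EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$. Superscripts denote oracles, $\Delta_2^P=\mathrm P^{\mathrm{NP}}$, and the prefix F denotes function classes. Functions in FEXP and $\mathrm{FEXP}^{\mathrm{NP}}$ may have exponentially long values. The class $\mathrm P^{\mathrm{NEXP}}$ equals exponential time with polynomially many queries to an NP oracle (see, for example, [17]).

For decision problems, we use polynomial-time many-one reductions. For tight intervals, we use a restricted form of Krentel's metric reductions [9]. To reduce a function $f$ on bit strings, we compute from $w$, in polynomial time, an instance and a number $T$ in binary. The lower end of the tight interval must then have the binary expansion $0.x\,f(w)\,1$ for some string $x$ of length $T$.

## 3 MOTIVATION AND KEY IDEAS

Exponential lower bounds in logic programming usually store a long computation in one world, using predicates of large arity [4]. A monadic world is too small for this. We store the computation in the probabilities of the worlds instead.

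**Example 3.1** Consider the program

$$\{\neg a_1(0)\leftarrow a_1(1),\ \ \neg a_2(0)\leftarrow a_2(1),\ \ \langle a_1(X)\,|\,\top\rangle,\ \ \langle a_2(Y)\,|\,a_1(X)\rangle\}.$$

In each of its models, the four events $a_1(x)\wedge a_2(y)$ are disjoint and have probability $1/4$. With $n$ predicates, we get $2^n$ such events. The conditional probabilities of one further atom $b$ given these events are $2^n$ freely selectable numbers in $[0,1]$.

Simulating negation by the probability $1/2$ is a known device; see Bednarczyk [2]. Probabilities of exponentially many events also serve as variables in the work of van der Zander, Bläser, and Liśkiewicz [21], whose language has summation and multiplication. Simple programs have neither. We express linear equations by drawing the name of an equation at random, independently of the stored numbers. Counting satisfied equations then gives Boolean choices, as in the maximum feasible subsystem problem [1].

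The remaining obstacle concerns priorities. Our reduction uses exponentially many of them, and they cannot be declared: they have to arise as the $z$-partition. The usual way to create them is a chain of ever more specific classes. But a chain of conjunctions ordered by inclusion is at most as long as the number of atoms allows.

We therefore build a *ladder* of defaults from a binary counter that rotates through three registers. Each rung forces the body of the preceding rung to have positive probability and forbids its head. The equations are attached to the rungs in such a way that the ladder determines their ranks but does not favor any solution.

## 4 PRIORITIZED LINEAR EQUATIONS

In this section, we translate prioritized systems of linear equations into simple monadic programs. Bit strings are identified with the numbers that they denote.

### 4.1 LAYERED SYSTEMS

A *layered system* $A$ of *width* $n$ has a variable $y_v$ for each $v\in\{0,1\}^n$, and two distinguished indices $one\neq out$. Its *points* are the vectors $y\in[0,1]^{2^n}$ with $y_{one}=1$. For all $r,e\in\{0,1\}^n$, it has the equation

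$$\sum_v A(v,r,e)\,y_v=0,\qquad A(v,r,e)\in\{-1,0,1\},$$

which we call equation $(r,e)$ and which belongs to *layer* $r$.

A point is *optimal* iff it lexicographically maximizes the numbers of satisfied equations in the layers, starting with the largest $r$. The *range* of $A$ runs from the infimum to the supremum of $y_{out}$ over the optimal points.

We assume that $A$ is described by a circuit of NAND gates with input $(v,r,e)$. Its output gates $g_{nz}$ and $g_{pos}$ tell whether $A(v,r,e)\ne0$ and whether $A(v,r,e)=1$.

### 4.2 ENCODING THE EQUATIONS

The program $B(A)$ has the nullary predicates $q$, $ans$, $b$, $hard$, $soft$, $nz$, and $pos$. It has unary predicates $a_1,\dots,a_{3n}$ for the inputs of the circuit, and a unary predicate $g$ for each other gate $g$. For tuples $\bar X$ of length $n$, we write

$$V(\bar X)=\bigwedge_{i=1}^n a_i(X_i),\qquad M_0(\bar X)=\bigwedge_{i=1}^n a_{n+i}(X_i),\qquad E(\bar X)=\bigwedge_{i=1}^n a_{2n+i}(X_i).$$

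We also write $\pi_i=a_1(X_1)\wedge\dots\wedge a_i(X_i)$, where $\pi_0$ is the empty conjunction. The strict rules are:

**(S1)** $\neg a_i(0)\leftarrow a_i(1)$, for $1\le i\le 3n$.

**(S2)** $hard\leftarrow q$ and $soft\leftarrow q$.

**(S3)** $b\leftarrow q\wedge V(one)$, $\ b\leftarrow q\wedge V(out)\wedge ans$, and $ans\leftarrow q\wedge V(out)\wedge b$.

**(S4)** $g(1-xx')\leftarrow q\wedge g'(x)\wedge g''(x')$, for each gate $g$ with predecessors $g',g''$ and all $x,x'\in\{0,1\}$. Moreover, $p\leftarrow q\wedge g_p(1)$ and $\neg p\leftarrow q\wedge g_p(0)$, for $p\in\{nz,pos\}$.

The *uniformity defaults* of *depth* $i$ are the ground instances of:

**(U1)** $\langle a_{i+1}(Y)\,|\,hard\wedge\pi_i\rangle$, for $0\le i<3n$.

**(U2)** $\langle a_{i+1}(Y)\,|\,hard\wedge ans\wedge\pi_i\rangle$, for $0\le i<n$.

**(U3)** $\langle a_{i+1}(Y)\,|\,hard\wedge b\wedge\pi_i\rangle$, for $n\le i<3n$.

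Finally, $B(A)$ contains one constraint whose ground instances are the *equation defaults*

$$d_{r,e}=\langle pos\,|\,soft\wedge b\wedge nz\wedge M_0(r)\wedge E(e)\rangle .$$

Call $Pr$ *regular* iff $Pr(q)=1$ and $Pr$ satisfies (S1)–(S4) and (U1)–(U3). Define $y(Pr)$ by $y(Pr)_v=2^nPr(b\wedge V(v))$. Our first result says that regular interpretations behave like points.

**Theorem 4.1** *The map $Pr\mapsto y(Pr)$ sends the regular interpretations onto the points of $A$. If $Pr$ is regular, then $Pr(ans)=y(Pr)_{out}$, and $Pr$ satisfies $d_{r,e}$ iff $y(Pr)$ satisfies equation $(r,e)$.*

### 4.3 ENCODING THE PRIORITIES

We add nullary predicates $t_0,t_1,t_2$ and two registers $M_1(\bar X)$ and $M_2(\bar X)$. Each register is a conjunction like $M_0(\bar X)$ over $n$ new unary predicates. The program $P(A)$ extends $B(A)$ by the following strict rules:

**(L1)** $M_{j-1}(\bar X)\leftarrow t_j\wedge M_j(\bar X)$, for $j\in\{1,2\}$.

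**(L2)** $M_2(X_1,\dots,X_{i-1},0,1,\dots,1)\leftarrow t_0\wedge M_0(X_1,\dots,X_{i-1},1,0,\dots,0)$, for $1\le i\le n$.

**(L3)** $\neg t_{(j-1)\bmod 3}\leftarrow M_j(\bar X)$, for $j\in\{0,1,2\}$.

**(L4)** $\neg t_0\leftarrow soft$, $\ \neg t_2\leftarrow hard$, and $M_2(1,\dots,1)\leftarrow hard$.

It also contains $\langle t_j\,|\,M_j(\bar X)\rangle$ for $j\in\{0,1,2\}$. The $K=3\cdot2^n$ ground instances of these three constraints are the *rungs*

$$\lambda_{3r+j}=\langle t_j\,|\,M_j(r)\rangle .$$

The rules (L2) subtract one from a positive number. Hence (L1) and (L2) say precisely that, for $\ell>0$, the head and the body of $\lambda_\ell$ together imply the body of $\lambda_{\ell-1}$. The next theorem shows that this gives the intended priorities.

**Theorem 4.2** *The simple monadic programs $B(A)$ and $P(A)$ are consistent. In $P(A)$, we have $z(\lambda_\ell)=\ell$ and $z(d_{r,e})=3r+1$, and every uniformity default has rank at least $K$. The tight $lex$-interval of $(ans|q)$ under $P(A)$ is the range of $A$.*

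## 5 EXPRESSIVE POWER

We now describe which answers programs can produce. An *interval function* $F$ maps each bit string $w$ to an interval $[l,u]$ with rational $0\le l\le u\le1$.

A class of programs *$s$-represents* $F$ iff some polynomial-time algorithm maps each $w$ to a program $P_w$ in the class such that $F(w)$ is the tight $s$-interval of $(ans|q)$ under $P_w$. For $s\ne0$, the program $P_w$ must be consistent. Note that the query is fixed and that the answer is not post-processed.

**Theorem 5.1** *Let $F$ be an interval function.*

*(a) Simple monadic programs $lex$-represent $F$ iff $F\in\mathrm{FEXP}^{\mathrm{NP}}$.*

*(b) For $s\in\{0,z\}$, simple monadic programs $s$-represent $F$ iff $F\in\mathrm{FEXP}$.*

*(c) Simple ground programs whose number of atoms is logarithmic in their size $lex$-represent $F$ iff $F\in\mathrm F\Delta_2^P$.*

Besides Section 4, the proof uses Krentel's treatment of oracle computations [9], succinct circuits [19], the simulation of circuits by linear programs (cf. [5]), and the standard linearization of a product with one Boolean factor [18].

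Taking only the values $[0,0]$ and $[1,1]$, we see that approximating the answer does not help.

**Corollary 5.2** *Suppose that the program is consistent and that the tight $lex$-interval is promised to be $[0,0]$ or $[1,1]$. Deciding which case holds is $\mathrm{EXP}^{\mathrm{NP}}$-hard for simple monadic programs, and $\Delta_2^P$-hard for simple ground programs with logarithmically many atoms.*

## 6 ALGORITHMS

### 6.1 OVERVIEW

We study three problems, for $s\in\{0,z,lex\}$. The vocabulary belongs to the input. In the last two problems, $\alpha$ and $\beta$ are ground, and $P$ is assumed to be consistent if $s\neq0$.

CONSISTENCY: Is the program $P$ consistent?

$s$-CONSEQUENCE: Is $(\beta|\alpha)[l,u]$ an $s$-consequence of $P$?

TIGHT $s$-CONSEQUENCE: Compute the tight $s$-interval of $(\beta|\alpha)$ under $P$.

We use the following published upper bounds for ground inputs.

**(F1)** Satisfiability of Boolean combinations of rational linear inequalities between probabilities of propositional formulas is in NP [7].

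**(F2)** CONSISTENCY is in NP [11]. TIGHT $s$-CONSEQUENCE is in $\mathrm F\Delta_2^P$ for $s=0$ [12] and for $s\in\{z,lex\}$ [11].

### 6.2 GROUND PROGRAMS

The algorithm for $lex$-entailment in [11] enumerates sets of defaults. When there are few atoms, one can enumerate the vertices of a hyperplane arrangement instead. This gives part (b) of the next theorem.

**Theorem 6.1** *Consider ground inputs of size $m$ with $N$ atoms.*

*(a) Consistency, the $z$-partition, and tight $0$- and $z$-intervals can be computed in time polynomial in $m$ and $2^N$.*

*(b) Tight $lex$-intervals can be computed in time $(m+2^N)^{O(2^N)}$.*

We also need to count oracle calls for $z$-entailment. The following bound is not new in substance; it uses the technique of [6] (see also [13, 14]). We include its short proof.

**Lemma 6.2** *For ground inputs of size $m$, $z$-CONSEQUENCE can be decided in polynomial time with $O(\log m)$ queries to an NP oracle.*

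## 7 COMPUTATIONAL COMPLEXITY

### 7.1 PROGRAMS WITH VARIABLES

We can now state the main result.

**Theorem 7.1** *The problems in Tables 1 and 2 are complete for the classes shown, where "bounded arity" means any fixed bound of at least one. Membership holds for arbitrary programs of the respective arity. Hardness holds for simple programs and atomic $\alpha$ and $\beta$. For bounded arity, it holds for simple monadic programs.*

Table 1: Decision problems

| | bounded arity | unbounded arity |
|---|---|---|
| CONSISTENCY | EXP | NEXP |
| $0$-CONSEQUENCE | EXP | coNEXP |
| $z$-CONSEQUENCE | EXP | $\mathrm P^{\mathrm{NEXP}}$ |
| $lex$-CONSEQUENCE | $\mathrm{EXP}^{\mathrm{NP}}$ | $\mathrm{EXP}^{\mathrm{NP}}$ |

Table 2: TIGHT $s$-CONSEQUENCE

| | bounded arity | unbounded arity |
|---|---|---|
| $s=0$ | FEXP | $\mathrm{FEXP}^{\mathrm{NP}}$ |
| $s=z$ | FEXP | $\mathrm{FEXP}^{\mathrm{NP}}$ |
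| $s=lex$ | $\mathrm{FEXP}^{\mathrm{NP}}$ | $\mathrm{FEXP}^{\mathrm{NP}}$ |

For ground programs, all three rows of Table 2 read $\mathrm F\Delta_2^P$ [11, 12]. The three semantics thus agree in the complexity of tight bounds for ground programs and for unrestricted programs. For bounded arity they do not, unless $\mathrm{EXP}=\mathrm{EXP}^{\mathrm{NP}}$.

There is also an unconditional consequence. By the relativized time hierarchy theorem, $\Delta_2^P\ne\mathrm{EXP}^{\mathrm{NP}}$. So no polynomial-time translation of monadic programs and queries into ground ones preserves $lex$-consequence.

### 7.2 THE PROPOSITIONAL CASE

The propositional hardness in [11] is already present under logical entailment. The last theorem shows that lexicographic overriding causes this hardness on its own.

**Theorem 7.2** *For ground inputs of size $m$ with $O(\log m)$ atoms, CONSISTENCY and TIGHT $s$-CONSEQUENCE for $s\in\{0,z\}$ are solvable in polynomial time. TIGHT $lex$-CONSEQUENCE is $\mathrm F\Delta_2^P$-complete for such inputs, even for simple programs. With $o(\log m)$ atoms, it is solvable in time $2^{m^{o(1)}}$.*

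## 8 SUMMARY AND OUTLOOK

We classified consistency and logical, $z$-, and $lex$-entailment for function-free probabilistic logic programs, with and without a bound on the arity. We also characterized the tight answers of monadic programs and strengthened the propositional lower bound for $lex$-entailment.

Our lower bounds for non-ground programs use rules with many variables. This is unavoidable for the $\mathrm{EXP}^{\mathrm{NP}}$ bound, since a fixed number of variables per rule makes the grounding polynomial. We did not treat $c$-entailment, the third semantics mentioned in [11]. It would be interesting to know its complexity for monadic programs.

## APPENDIX: PROOFS

### A.1 PROOFS FOR SECTIONS 2 AND 4

**Proof of Lemma 2.1.** Let $\kappa$ be admissible. We show $D_{\ge i}\subseteq\{d\mid\kappa(d)\ge i\}$ by induction on $i$. The case $i=0$ is trivial. Assume the claim for $i$, and let $d\in D_{\ge i}$ with $\kappa(d)=i$. Then $d$ is tolerated by a superset of $D_{\ge i}$, so $d\in D_i$. This proves the claim for $i+1$.

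Hence the $D_i$ exhaust $D$, and $z\le\kappa$. Conversely, if they exhaust $D$, then $z$ is admissible by its definition. This gives the first statement and (a).

For (b), some model of $S\cup D_{\ge z(d)}$ verifies $d$, so $d'\notin D_{\ge z(d)}$. For (c), let $i\le z(d)$. Then $d\in D_{\ge i}$, so a model of $S\cup D_{\ge i}$ verifies $d$ iff it gives the body of $d$ probability 1. $\square$

**Proof of Theorem 4.1.** Let $Pr$ be regular and $y=y(Pr)$. By (S2), $hard$ and $soft$ have probability 1. By (U1) and induction on $i$, every ground instance of $\pi_i$ has probability $2^{-i}$. By (S1), the instances are disjoint up to probability zero. So every world of positive probability satisfies $V(v)\wedge M_0(r)\wedge E(e)$ for exactly one triple $(v,r,e)$, which we call its *address*.

Since $Pr(V(v))=2^{-n}$, we have $y_v\in[0,1]$, and (S3) gives $y_{one}=1$. Induction with (U2) and (U3), respectively, yields

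$$Pr(ans\wedge V(v))=2^{-n}Pr(ans),\qquad Pr(b\wedge V(v)\wedge M_0(r)\wedge E(e))=2^{-3n}y_v .$$

By (S3), $Pr(ans\wedge V(out))=Pr(b\wedge V(out))$. Thus $Pr(ans)=y_{out}$.

By (S4) and induction over the circuit, a world of positive probability contains $g(x)$ whenever gate $g$ has value $x$ on its address $(v,r,e)$. So it contains $nz$ iff $A(v,r,e)\ne0$, and it contains $pos$ iff $A(v,r,e)=1$. For the body $\phi$ of $d_{r,e}$, we obtain

$$2Pr(pos\wedge\phi)-Pr(\phi)=2^{-3n}\sum_vA(v,r,e)\,y_v .$$

By (1), $Pr$ satisfies $d_{r,e}$ iff the left side is zero.

Conversely, let $y$ be a point. Define $Pr_y$ by the following experiment.

1. Draw the address $(v,r,e)$ uniformly.
2. Make $b$ true with probability $y_v$.
3. If $v=out$, give $ans$ the truth value of $b$. Otherwise, make $ans$ true with probability $y_{out}$.
4. Make $q$, $hard$, and $soft$ true. Set the gate atoms, $nz$, and $pos$ according to the values of the circuit on the address.

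Then (S1)–(S4) and (U1) hold. Since $Pr_y(ans\,|\,V(v))=y_{out}$ for all $v$, the atom $ans$ is independent of $v$, which gives (U2). The pair $(r,e)$ is independent of the pair formed by $v$ and the truth value of $b$, which gives (U3). Finally, $y(Pr_y)=y$. $\square$

**Proof of Theorem 4.2.** Define $\kappa(\lambda_\ell)=\ell$ and $\kappa(d_{r,e})=3r+1$, and give each uniformity default of depth $i$ the value $K+i$.

*Step 1: $\kappa$ is admissible.* In each of the following interpretations, all atoms not mentioned are false. In particular, $q$ is false, so (S2)–(S4) hold. No register holds two values, so (S1) holds.

- For $\lambda_\ell$ with $\ell=3r+j$, take two equally likely worlds. The first consists of the atoms of $M_j(r)$. The second also contains $t_j$ and, if $\ell>0$, the atoms of the body of $\lambda_{\ell-1}$. Then (L1), (L2), and (L4) hold. The rules (L3) forbid at most $t_{j-1}$ and $t_{j-2}$, with indices modulo 3, so they hold too. This interpretation verifies $\lambda_\ell$. No other default, except $\lambda_{\ell-1}$, has a body of positive probability.

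- For $d_{r,e}$, take two equally likely worlds that consist of the atoms of its body, one with $pos$ and one without. All strict rules hold, and $d_{r,e}$ is verified. The only other default with a body of positive probability is $\lambda_{3r}$, and $\kappa(\lambda_{3r})<\kappa(d_{r,e})$.

- For a uniformity default of depth $i$, make $hard$, $b$, $ans$, and $M_2(1,\dots,1)$ true. Fix the first $i$ address bits as in its body, and draw the other address bits uniformly. All strict rules hold, the default is verified, and all uniformity defaults of depth at least $i$ are satisfied. All remaining defaults have a smaller value under $\kappa$.

So $P(A)$ is consistent. Restricting $\kappa$ and these interpretations shows that $B(A)$ is consistent.

*Step 2: the ranks.* Consider a model of the strict rules.

- If it verifies $\lambda_\ell$ with $\ell>0$, then the body of $\lambda_{\ell-1}$ has probability at least $1/2$ by (L1) and (L2). The head of $\lambda_{\ell-1}$ has probability 0 by (L3). So it violates $\lambda_{\ell-1}$.
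- If it verifies $d_{r,e}$, then it violates $\lambda_{3r}$ by (L4).
- If it verifies a uniformity default, then it violates $\lambda_{K-1}$ by (L4).

Lemma 2.1(b) now gives $z(\lambda_\ell)\ge\ell$ and $z(d_{r,e})\ge3r+1$, and rank at least $K$ for the uniformity defaults. By Step 1 and Lemma 2.1(a), the first two bounds are equalities.

*Step 3: the tight interval.* Extend each $Pr_y$ by making the atoms of $M_2(1,\dots,1)$ true and all other new atoms false. Then $Pr_y$ satisfies all strict rules and all uniformity defaults. The rungs that it violates are exactly those in

$$\Lambda=\{\lambda_{3r}\mid r<2^n\}\cup\{\lambda_{K-1}\}.$$

The uniformity defaults outrank all other defaults, and $Pr_y$ satisfies all of them. Hence $Pr_y$ is preferred to every non-regular model of $S$ with $Pr(q)=1$.

Now let $Pr$ be a regular model of $S$. It has $Pr(M_0(r))=2^{-n}$ for all $r$. By (L4), it has $Pr(M_2(1,\dots,1))=1$ and $Pr(t_0)=Pr(t_2)=0$. So it violates all of $\Lambda$. By Theorem 4.1, $Pr_{y(Pr)}$ therefore satisfies every default that $Pr$ satisfies, and it gives $ans$ the same probability.

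It thus suffices to compare the interpretations $Pr_y$. These agree on all defaults except the $d_{r,e}$. By Step 2 and Theorem 4.1, $Pr_y$ is $lex$-minimal iff $y$ is optimal. Since $Pr_y(ans)=y_{out}$, the claim follows. $\square$

### A.2 PROOFS FOR SECTION 5

We consider circuits $G_w$ with input gates, constant gates, and NAND gates with two distinct predecessors. Such a family is *succinct* iff the gates are named by the bit strings of some length polynomial in $|w|$, and the following can be computed in polynomial time:

- from $w$ and a name, the type and the predecessors of that gate;
- from $w$ and a binary number $j$, the name of the $j$-th output gate.

We use the standard tableau construction in its succinct form [19]. It turns a deterministic computation on $(w,x)$ of time $2^{\mathrm{poly}(|w|)}$, with prescribed lengths of $x$ and of the output, into a succinct circuit with input $x$. The next lemma is Krentel's argument [9] in this setting.

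**Lemma A.1** *Let $\mathcal M$ be an exponential-time machine with an NP oracle. Suppose that it asks at most $T$ queries on $w$, where $T$ and the output length are at most exponential and are computable in binary in time polynomial in $|w|$. Then there are succinct circuits $G_w$ with input $x$ and outputs $cost(x)\in\{0,1\}^T$ and $res(x)$ such that, whenever $x$ minimizes the number $cost(x)$:*

- *$res(x)=\mathcal M(w)$, and*
- *the $j$-th bit of $cost(x)$ is 0 iff $\mathcal M$ asks a $j$-th query on $w$ and receives the answer yes.*

*If $T=0$, then $G_w$ has no input gates. If $\mathcal M$ runs in polynomial time and $T$ is polynomial, then $G_w$ can be written down in polynomial time.*

**Proof.** Read $x$ as a list of $T$ candidate witnesses, padded to a common length. Simulate $\mathcal M$ with a clock. Answer its $j$-th query by yes iff the $j$-th candidate is a witness for that query. Let the $j$-th bit of $cost(x)$ be 0 in this case, and 1 otherwise. Let $res(x)$ be the output of the simulation, padded or truncated to the prescribed length.

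Some $x$ produces the true run. Any other run first deviates from it by answering no to a query whose true answer is yes, so it has a larger cost. Now apply the tableau construction to the simulation. $\square$

**Proof of Theorem 5.1.** We first show that representable functions lie in the stated classes. For (a), apply (F2) to the grounding, which has exponential size. For (b), apply Theorem 6.1(a) to the grounding, which has polynomially many atoms. For (c), apply (F2) directly.

For the converse of (a), let $\mathcal M$ compute $F$. We may assume that it outputs three integers $p_1,p_2,p_3$ of exactly $N$ bits each, with $F(w)=[p_1/p_3,\,p_2/p_3]$. Take $G_w$ from Lemma A.1.

We define a layered system $A_w$. It has the variables $y_{one}$ and $y_{out}$, a further variable for each gate of $G_w$, and auxiliary variables. In equations, we write $1$ for $y_{one}$. All variables range over $[0,1]$. We use three gadgets, each with fresh auxiliary variables.

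*Comparison.* The equation $u+\sigma=u'$ is solvable for $\sigma$ iff $u\le u'$.

*NAND.* Consider the equations

$$g+u-1=\sigma_1,\qquad g+u'-1=\sigma_2,\qquad g+u+u'-1=\sigma_3 .$$

Let $u\in\{0,1\}$ and $u'\in[0,1]$. Then they are solvable for the $\sigma_i$ iff $g=1-uu'$. Indeed, for $u=0$, the first equation forces $g=1$. For $u=1$, the other two force $g+u'=1$. In both cases, the resulting $\sigma_i$ lie in $[0,1]$.

*Binary value.* For variables $u_1,\dots,u_N$, consider the equations

$$h_{N+1}=0,\qquad h_j=h_j',\qquad h_j+h'_j=u_j+h_{j+1}\qquad(1\le j\le N).$$

They have a unique solution. It lies in $[0,1]$, and $h_1=\sum_j2^{-j}u_j$. We denote this variable $h_1$ by $H(\bar u)$.

Let $\bar p_i=(p_{i,1},\dots,p_{i,N})$ be the variables of the output gates for $p_i$, with the most significant bit first. The layers of $A_w$ are as follows, from the top down.

1. The top layer fixes the values of the constant gates and contains a NAND gadget for each NAND gate. For each $j\le N$, it contains a NAND gadget with $u=p_{3,j}$, $u'=y_{out}$, and a new output variable $c'_j$, together with the equation $c_j+c'_j=1$. It also contains the gadgets for
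$$H(\bar p_1)\le H(\bar c)\le H(\bar p_2).$$
2. The second layer contains the two equations $u=0$ and $u=1$ for the variable $u$ of each input gate.
3. The $j$-th of the next $T$ layers contains the equation $u=0$ for the variable $u$ of the $j$-th bit of $cost$.

All other equations are $0=0$, and all other variables are unconstrained.

No equation mentions a variable twice, so the coefficients lie in $\{-1,0,1\}$. Each variable, and each equation within a layer, is named by one of finitely many tags together with a gate name or an index. So a width polynomial in $|w|$ suffices. Since $G_w$ is succinct, $A_w(v,r,e)$ is computable in polynomial time from $(w,v,r,e)$. A circuit describing $A_w$ can therefore be constructed in polynomial time.

Suppose that the input variables form a Boolean vector $x$. Then the top layer forces all gate variables to their values on $x$, and it forces $c_j=p_{3,j}\,y_{out}$. It can be satisfied in full iff

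$$p_1\le p_3\,y_{out}\le p_2,\qquad\text{where }(p_1,p_2,p_3)=res(x).$$

If $x$ has minimum cost, this condition says $y_{out}\in F(w)$.

So some point satisfies the whole top layer and one equation of each pair in the second layer, and has an input of minimum cost. No point satisfies both equations of a pair. Hence every optimal point satisfies the top layer and has a Boolean input. Among such points, the remaining layers prefer smaller cost. Thus the optimal points are exactly those that satisfy the top layer and have a Boolean input of minimum cost.

The range of $A_w$ is therefore $F(w)$. By Theorem 4.2, the programs $P_w=P(A_w)$ prove (a).

For (b), take $T=0$. Then only the top layer is nontrivial. So $A_w$ has points that satisfy all equations, and their values $y_{out}$ make up $F(w)$. By Theorem 4.1, $B(A_w)$ has models with $Pr(q)=1$, and their values $Pr(ans)$ make up $F(w)$. Since such models exist, they are exactly the $z$-minimal ones. We take $P_w=B(A_w)$ for $s=z$, and $P_w=B(A_w)\cup\{q\leftarrow\top\}$ for $s=0$.

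For (c), the circuit $G_w$ has polynomial size, so $A_w$ can be given width $n=O(\log|w|)$. Drop the gate predicates, and replace (S4) by a table. That is, for each $(v,r,e)$ and each $p\in\{nz,pos\}$, include the correct one of

$$p\leftarrow q\wedge V(v)\wedge M_0(r)\wedge E(e)\qquad\text{and}\qquad\neg p\leftarrow q\wedge V(v)\wedge M_0(r)\wedge E(e).$$

The proofs of Theorems 4.1 and 4.2 use only that (S4) sets $nz$ and $pos$ correctly when $q$ is true and is vacuous when $q$ is false. So they remain valid. Every rule has at most $3n$ variables. The grounding thus has size $2^{\Theta(n)}$ and $O(n)$ atoms, and it is computable in polynomial time. $\square$

**Proof of Corollary 5.2.** Given a language $L$ in the respective class, apply Theorem 5.1(a) or (c) to the function with $F(w)=[1,1]$ for $w\in L$ and $F(w)=[0,0]$ otherwise. $\square$

### A.3 PROOFS FOR SECTION 6

**Proof of Theorem 6.1.** View interpretations as points of the probability simplex in $\mathbb R^W$, where $W=2^N$. By (1), each constraint amounts to two linear inequalities.

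(a) Each toleration test is a linear feasibility problem, and $O(m^2)$ tests yield the $z$-partition or show inconsistency. With $O(m)$ further tests, we find the polytope of $z$-minimal models. Two linear programs then give the tight $z$-interval. For the tight $0$-interval, the inequalities (1) are homogeneous. So we may replace the normalization $Pr(\top)=1$ by $Pr(\alpha)=1$ and optimize $Pr(\beta\wedge\alpha)$.

(b) Consider the $O(m+W)$ hyperplanes that come from the inequalities (1), from nonnegativity, and from $Pr(\top)=1$ and $Pr(\alpha)=1$. For each choice of $W$ of them that meet in a single point, compute that point. Keep it as a candidate if it is a model of $S$ with $Pr(\alpha)=1$.

Let $Pr$ be $lex$-minimal, and let $H$ be the set of defaults that it satisfies. The models of $S\cup H$ that give $\alpha$ probability 1 form a polytope. It contains $Pr$, all its members are $lex$-minimal, and all its vertices are candidates. The extreme probabilities of $\beta$ on it are attained at vertices.

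Hence the lexicographically best candidates are $lex$-minimal, and they attain both ends of the tight interval. If there are no candidates, the interval is empty. There are $(m+W)^{O(W)}$ choices, and each takes time polynomial in $m$ and $W$. $\square$

**Proof of Lemma 6.2.** By (F1), it is in NP to decide whether some admissible ranking has $\sum_d\kappa(d)\le c$, for a given $c\le|D|^2$. Find the least such $c$ by binary search. By Lemma 2.1(a), $z$ is the only admissible ranking with this sum. So all later NP queries can guess and verify $z$.

A second binary search finds the least $i\le|D|$ such that $S\cup D_{\ge i}$ has a model with $Pr(\alpha)=1$. If there is none, the answer is yes. Otherwise, one more query decides whether such a model can have $Pr(\beta)\notin[l,u]$. $\square$

### A.4 PROOFS FOR SECTION 7

**Proof of Theorem 7.1.**

*Membership.* The grounding can be computed in exponential time. Applying (F1) and (F2) to it gives the bounds NEXP, coNEXP, $\mathrm{EXP}^{\mathrm{NP}}$, and $\mathrm{FEXP}^{\mathrm{NP}}$. Applying Lemma 6.2 gives exponential time with polynomially many NP queries, that is, $\mathrm P^{\mathrm{NEXP}}$. For bounded arity, there are only polynomially many ground atoms, so Theorem 6.1(a) gives the bounds EXP and FEXP.

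*Hardness for monadic programs.* For the consequence problems, apply Theorem 5.1 to functions with the values $[0,0]$ and $[1,1]$, and ask for $(ans|q)[1,1]$. For the tight problems, apply it to the function that maps $w$ to the one-point interval at $0.f(w)1$. This also settles both entries for $lex$ and unbounded arity.

For CONSISTENCY, let $L\in\mathrm{EXP}$. The proof of Theorem 5.1(b) yields a consistent program $B_w$ that has models with $Pr(q)=1$. In all of them, $Pr(ans)=1$ if $w\in L$, and $Pr(ans)=0$ otherwise. With a new predicate $o$, add

$$\langle o(X)\,|\,\top\rangle,\qquad\neg o(0)\leftarrow o(1),\qquad q\leftarrow o(X),\qquad ans\leftarrow o(X).$$

Every model of the result has $Pr(q\wedge ans)=1$. If $w\notin L$, there is no model. Then $D_0$ is empty, and the program is inconsistent.

If $w\in L$, extend a model of $B_w$ with $Pr(q)=1$ by a fair choice between $o(0)$ and $o(1)$. This model of the whole program verifies both new defaults, and we give them rank 0. For the old defaults, add 1 to an admissible ranking of $B_w$, and keep both $o$-atoms false in their verifying models. The resulting ranking is admissible.

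*A program for circuits.* The remaining entries concern unbounded arity. Let $G=G_w$ be a succinct circuit.

A relation on bit tuples that is decided by a circuit of polynomial size can be defined, in the least model, by definite rules of polynomial total size [4]. One uses a predicate for each gate, whose arguments are the tuple and the value of the gate. In this way, define the relations $in(g)$, $const_0(g)$, $const_1(g)$, $nand(g,g',g'')$, and $output(j,g)$, which describe $G$. For all $x,x'\in\{0,1\}$, add

$$\begin{aligned}
&\neg pick(\bar Z,0)\leftarrow pick(\bar Z,1),\qquad \neg flip(0)\leftarrow flip(1),\\
&val(\bar Z,x\oplus x')\leftarrow in(\bar Z)\wedge pick(\bar Z,x)\wedge flip(x'),\\
&val(\bar Z,x)\leftarrow const_x(\bar Z),\\
&val(\bar Z,1-xx')\leftarrow nand(\bar Z,\bar Z',\bar Z'')\wedge val(\bar Z',x)\wedge val(\bar Z'',x').
\end{aligned}$$

Put $q$ into the bodies of all rules so far. Then add $\langle pick(\bar Z,X)\,|\,q\rangle$ and $\langle flip(X)\,|\,q\rangle$. The resulting simple program $C(G)$ is vacuous when $q$ is false. It has two further properties.

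**(G1)** In a model of $C(G)$ with $Pr(q)=1$, each world of positive probability determines an input $x$ of $G$. It contains $val(g,c)$ whenever $g$ has value $c$ on $x$.

Indeed, such a world contains exactly one $flip$-atom and, for each gate, exactly one $pick$-atom. Their exclusive-or defines $x$. The world also contains the relations that describe $G$, so the claim follows by induction over $G$.

**(G2)** For every input $x$, there is a model of $C(G)$ with $Pr(q)=1$ whose worlds contain exactly the describing relations of $G$ and exactly the $val$-atoms that are correct for $x$.

Indeed, choose $flip(c)$ with a fair bit $c$. Choose $pick(g,x_g\oplus c)$ for input gates and $pick(g,c)$ for all other gates. Make $q$ true, and close under the definite rules.

*CONSISTENCY and $0$-CONSEQUENCE.* Let $L\in\mathrm{NEXP}$. By padding, membership in $L$ is a single NP query of an exponential-time machine. Lemma A.1 gives a circuit $G$ with one cost gate $o$, such that $w\in L$ iff $o$ has value 0 on some input.

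By (G1) and (G2), $(val(o,1)|q)[1,1]$ is a $0$-consequence of $C(G)\cup\{q\leftarrow\top\}$ iff $w\notin L$. If we also add $\neg val(o,1)\leftarrow\top$, then the program has a model iff $w\in L$. Any such model verifies all defaults. So this program is consistent iff $w\in L$.

*$z$-CONSEQUENCE.* Let $L\in\mathrm P^{\mathrm{NEXP}}$. Lemma A.1 gives a circuit $G$ with polynomially many cost gates $c_1,\dots,c_T$, where $T\ge1$, and a result gate $o$. On the inputs of minimum cost $k$, the gate $o$ has value 1 iff $w\in L$. Extend $C(G)$ by

$$\begin{aligned}
&lev(X_1,\dots,X_T)\leftarrow q\wedge val(c_1,X_1)\wedge\dots\wedge val(c_T,X_T),\\
&lev(r)\leftarrow lev(r+1),\qquad \neg t(r,X)\leftarrow lev(r+1)&&(r<2^T-1),\\
&\neg t(r,0)\leftarrow t(r,1),\qquad \mu_{r,x}=\langle t(r,x)\,|\,lev(r)\rangle&&(r<2^T,\ x\in\{0,1\}).
\end{aligned}$$

Here, numbers are tuples of $T$ bits. Each family involving $r+1$ is written with $T$ non-ground rules, as in (L2). Each other family is written with one.

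Put $\kappa(\mu_{r,x})=r$, and give the defaults of $C(G)$ the value $k$. This ranking is admissible:

- For $\mu_{r,x}$, make $lev(0),\dots,lev(r)$ true, choose fairly between $t(r,0)$ and $t(r,1)$, and make all other atoms false.
- For the defaults of $C(G)$, take the model in (G2) for an input of cost $k$. Add $lev(0),\dots,lev(k)$ and a fair choice between $t(k,0)$ and $t(k,1)$. Call this model $Pr^*$.

A model of $S$ that verifies $\mu_{r+1,x}$ violates $\mu_{r,0}$. So $z(\mu_{r,x})=r$ by Lemma 2.1(a) and (b).

Let $i$ be least such that $S\cup D_{\ge i}$ has a model with $Pr(q)=1$. By Lemma 2.1(c), all defaults of $C(G)$ have rank $i$. Hence $i\le k$, and (G1) applies to every $z$-minimal model for the evidence $q$. Such a model therefore has $Pr(lev(k))=1$. If $k>0$, it violates $\mu_{k-1,0}$, which has rank $k-1$. Thus $i=k$, and $Pr^*$ is $z$-minimal.

Every $z$-minimal model satisfies $\mu_{k,0}$ and $\mu_{k,1}$. So each of its worlds of positive probability contains $t(k,0)$ or $t(k,1)$, and hence no $lev(r)$ with $r>k$. The input that this world determines thus has cost $k$.

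If $w\in L$, it follows that $Pr(val(o,1))=1$ in all $z$-minimal models. If $w\notin L$, then $Pr^*(val(o,1))=0$. So $(val(o,1)|q)[1,1]$ is a $z$-consequence iff $w\in L$.

*TIGHT $0$- and $z$-CONSEQUENCE.* Let $f\in\mathrm{FEXP}^{\mathrm{NP}}$. Apply Lemma A.1 to a machine that outputs $f(w)1$ followed by zeros. Choose the output length so that $cost(x)\,res(x)$ has $N$ bits, where $N$ is a power of two. Number these output gates from $0$ to $N-1$. In binary notation,

$$\theta:=\min_x\ 0.cost(x)\,res(x)=0.c\,f(w)\,1$$

for a string $c$ of length $T$. Extend $C(G)$ by the following families, for all $j,k<N$ for which the indices exist and all $x\in\{0,1\}$. They are again written with polynomially many non-ground rules.

$$\begin{aligned}
&bit(j)\leftarrow q\wedge output(j,\bar Z)\wedge val(\bar Z,1),\qquad \neg coin(j,0)\leftarrow coin(j,1),\\
&go(0)\leftarrow\top,\qquad go(j+1)\leftarrow go(j)\wedge coin(j,0),\qquad go(j)\wedge coin(j,0)\leftarrow go(j+1),\\
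&ans\leftarrow go(j)\wedge coin(j,1)\wedge bit(j),\qquad \langle coin(j,x)\,|\,go(j)\wedge bit(k)\rangle .
\end{aligned}$$

Let $Pr$ be a model of this program with $Pr(q)=1$. Induction on $j$ gives $Pr(go(j)\wedge bit(k))=2^{-j}Pr(bit(k))$. The events $go(j)\wedge coin(j,1)$ are disjoint up to probability zero. Hence

$$Pr(ans)\ \ge\ \sum_{j<N}2^{-j-1}Pr(bit(j))\ \ge\ \theta .$$

For the second inequality, note that the sum is the expectation of the number whose binary digits are given by the $bit$-atoms. By (G1), this number is at least $\theta$ in every world of positive probability.

Equality is attained. Take the model in (G2) for an input of minimum cost, add independent fair coins, and close under the definite rules.

The program is consistent. Give the defaults of $C(G)$ rank 0, as the model just described verifies them and satisfies the whole program. Give the defaults with head $coin(j,x)$ rank $j$. To verify these, make $q$ false, make all $bit$-atoms true, and make $coin(i,0)$ true for $i<j$. Draw the other coins fairly and independently, and close under the definite rules. This satisfies all defaults of rank at least $j$.

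The whole program has a model with $Pr(q)=1$, so these models are the $z$-minimal ones. Thus $\theta$ is the lower end of the tight $z$-interval of $(ans|q)$. After adding $q\leftarrow\top$, it is the lower end of the tight $0$-interval. $\square$

**Proof of Theorem 7.2.** The polynomial bounds follow from Theorem 6.1(a). Membership in $\mathrm F\Delta_2^P$ is (F2). Hardness follows from Theorem 5.1(c), applied to the one-point intervals at $0.f(w)1$. For $N=o(\log m)$, the bound in Theorem 6.1(b) is $2^{O(2^N\log m)}=2^{m^{o(1)}}$. $\square$
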